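\documentclass[aps,pra,onecolumn,notitlepage,11pt]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\V}{\mathcal V}
\newcommand{\Lop}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\newcommand{\List}{\mathsf{List}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{A Short Proof that Sparse Lindbladians Can Be Learned\\
from Product Pauli Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Zhou and Gong proved that a Lindbladian of sparsity $M_0$ and strength
$\Gamma$ can be learned to entrywise precision $\eps$ from
$\widetilde O(\Gamma^2M_0^2/\eps^4)$ experiments and
$\widetilde O(\Gamma M_0^2/\eps^2)$ total evolution time. Only product Pauli
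preparations and measurements are needed, and the support may be unknown and
nonlocal. We give a short, self-contained proof of this theorem. One sampling
routine finds both the Hamiltonian and the dissipative terms, one statistic
estimates every coefficient, and one explicit finite-difference formula
extracts every derivative. Each is justified by a lemma of a few lines. The
proof also shows that only the dissipator needs to be sparse.
\end{abstract}

\maketitle

The intended dynamics of a Markovian quantum device and its noise are encoded
in a single object, the Lindbladian~\cite{lindblad,gks}. One would like to
measure this object without guessing which terms it contains, and with no
hardware beyond single-qubit preparation and readout.

Local generators can be learned in this way~\cite{franca,arad,lewis,mobus}.
Without locality, Ivashkov \emph{et al.}~\cite{ivashkov} gave the first
protocol for sparse generators, with total evolution time scaling as
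$\eps^{-4}$. Romanov \emph{et al.}~\cite{romanov} reached $\eps^{-2}$ using
ancillas and control. Zhou and Gong~\cite{zg}, building on their work on closed
systems~\cite{zgham}, reached $\eps^{-2}$ with product Pauli operations alone.
Concurrently, Chen and Yu~\cite{cy} removed the sparsity assumption. They
estimate coefficients with entangled stabilizer states and Clifford
measurements, so their theorem does not imply that of Ref.~\cite{zg}. Their
support argument does use product operations, and it can replace the no-jump
analysis in Ref.~\cite{zg}. That combination is the shortest route to the
theorem that we can assemble from earlier work.

In this work we prove the theorem of Zhou and Gong with a pared-down version of
their protocol. We keep their plan: find the dissipative labels at a short
time, find the Hamiltonian labels at longer times, and give separate treatment
to sums of two dissipative labels. We also use the flip sampling and random
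bases of Ref.~\cite{zgham} and the positivity argument of Chen and Yu. Three
further changes remove most of the remaining work.

First, the dissipator needs no search procedure of its own. At a slightly
shorter time than in Ref.~\cite{zg}, a false flip pattern is unlikely to occur
even once, so every observed pattern can be kept. A union bound replaces the
counting, the thresholds, the third basis and the Chernoff estimates.

Second, the two coefficient estimators of Ref.~\cite{zg} become one statistic
under two distributions of bases. Both means are read off from one identity,
Eq.~\eqref{eq:master}. No phases or visibility signs have to be tracked.

Third, we sample at the times $\tau,4\tau,9\tau,\dots$, where the
differentiation weights are explicit and evidently small. This replaces the
Legendre kernel and Chebyshev nodes of Refs.~\cite{zg,cy}, together with the
approximation theory behind them and the analysis of clock rounding errors.

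\textit{Notations.---}For a label $a=(x(a)|z(a))\in\V:=\mathbb F_2^{2n}$, let
$E_a$ be the Hermitian Pauli string proportional to $X^{x(a)}Z^{z(a)}$, with
$E_0=I$. It acts nontrivially on $\wt(a)$ qubits. The product $E_aE_b$ is a
phase times $E_{a+b}$. We write $\tr:=2^{-n}\Tr$, so that
$\tr(E_aE_b)=\delta_{ab}$. The unknown generator is
\begin{equation}\label{eq:L}
\Lop(\rho)=-i[H,\rho]+\sum_{u,v\ne0}A_{uv}
\Big(E_u\rho E_v-\tfrac12\{E_vE_u,\rho\}\Big),
\qquad H=\sum_{s\ne0}h_sE_s,
\end{equation}
with $h_s$ real and $A\succeq0$. Its supports $S_H:=\{s:h_s\ne0\}$ and
$S_D:=\{u:A_{uu}>0\}$ are unknown. As in Ref.~\cite{zg}, we are promised that
\begin{equation}\label{eq:promise}
|h_s|,|A_{uv}|\le1,\qquad |S_H|+|S_D|^2\le M_0,\qquad
2\|H\|_\infty+2\sum_{u,v}|A_{uv}|\le\Gamma
\end{equation}
for known $M_0$ and $\Gamma$.

A \emph{Pauli basis} is the product eigenbasis obtained by choosing $X$, $Y$ or
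$Z$ on each qubit. A \emph{shot} prepares a vector of a Pauli basis, applies
$e^{t\Lop}$ once, and measures in a Pauli basis. No other quantum operation is
allowed. The notation $\widetilde O$ hides polylogarithms of $M_0$ and
$\Gamma/\eps$ and one factor $\log(2/\delta)$. It hides no dependence on $n$.

\textit{The protocol and its guarantee.---}We prove the following statement.

\begin{theorem}[Zhou and Gong~\cite{zg}; informal, see
Theorem~\ref{thm:formal}]
With probability at least $1-\delta$, all $h_s$ and $A_{uv}$ can be learned to
within $\eps$ from $\widetilde O(\Gamma^2M_0^2/\eps^4)$ shots of total duration
$\widetilde O(\Gamma M_0^2/\eps^2)$.
\end{theorem}

The protocol has three subroutines.

(i) \emph{Lists.} The routine $\List(t,N)$ runs $N$ shots at time $t$. Each
prepares a uniformly random vector $|r\rangle$ of the $Z^n$ basis and measures
in the same basis, with outcome $r'$. Let $\Pi_x\subseteq\mathbb F_2^n$ consist
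of $0$ and all observed \emph{flip patterns} $r+r'$. Another $N$ shots in the
$X^n$ basis give $\Pi_z$. The routine returns $\Pi_x\times\Pi_z\subseteq\V$.

(ii) \emph{Probes.} A \emph{probe for $s$} is a shot with a random label $q$
such that $E_q$ is diagonal in the preparation basis and $E_{q+s}$ is diagonal
in the measurement basis. Given $q$ and the bases, the prepared vector is
uniformly random. If $a+b=s$, then $E_bE_qE_a$ is a phase times $E_{q+s}$, and
we record the unit complex number
\begin{equation}\label{eq:G}
G_{ab}:=(\text{eigenvalue of $E_q$ on the input})\times
(\text{eigenvalue of $E_bE_qE_a$ on the outcome}).
\end{equation}
The \emph{dedicated probe} for $s$ draws $q$ uniformly from $\V$ and then picks
suitable bases. The \emph{shared probe} draws, independently on each qubit $i$,
a uniform ordered pair $P_i\ne Q_i$ from $\{X,Y,Z\}$. It prepares along $P_i$
and measures along $Q_i$. Up to phase, $I,P_i,Q_i,P_iQ_i$ are the four Pauli
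matrices, so every $s$ has exactly one admissible $q$. The shared probe is
therefore a probe for all $s$ at once.

(iii) \emph{Slopes.} To \emph{run} a probe is to perform it $N_2$ times at each
of the times $t_j:=j^2\tau$, $1\le j\le K$. If $\langle G\rangle_j$ is the
sample mean of a statistic $G$ at time $t_j$, we set
\begin{equation}\label{eq:w}
D[G]:=\sum_{j=1}^Kw_j\langle G\rangle_j,\qquad
w_j:=\frac{2(-1)^{j-1}}{j^2\tau}\,\frac{(K!)^2}{(K-j)!\,(K+j)!}.
\end{equation}

\medskip\hrule\smallskip
\noindent\textbf{Algorithm 1: One round of reconstruction.}
Put $\gamma:=\min\{1,\Gamma\}$, $\ell:=\ln(40M_0)$, and
\begin{gather*}
K:=\Big\lceil\log_2\frac{6\Gamma}{\eps}\Big\rceil,\qquad
\tau:=\frac1{2\Gamma K},\qquad \eta:=\frac{\eps\tau}{24},\qquad
\xi:=\frac{\eps^2}{9M_0\gamma},\qquad t_0:=\frac{\xi}{60\ell\Gamma^2},\\
N_0:=\Big\lceil\frac{2\ell}{\xi t_0}\Big\rceil,\quad
N_1:=\Big\lceil\frac{\ell}{\eta^2}\Big\rceil,\quad
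B:=32M_0^2+K(N_1+1)^2,\quad
N_2:=\Big\lceil\frac{4\ln(80KB)}{\eta^2}\Big\rceil.
\end{gather*}
\emph{Stage 1: Structure.}
\begin{enumerate}
\item[1.] Set $C:=\List(t_0,N_0)$ and $U:=\bigcup_{j=1}^K\List(t_j,N_1)$.
\item[2.] If $|C|>4M_0$, return zero. Otherwise set
$\Sigma:=\{u+v:u,v\in C\}$, which contains $0$.
\end{enumerate}
\emph{Stage 2: Coefficients.}
\begin{enumerate}
\item[3.] For each $s\in\Sigma$, run its dedicated probe. Set
$\widehat A_{uv}:=D[G_{uv}]$ for all nonzero $u,v\in C$ with $u+v=s$. If
$s\ne0$, set $\widehat h_s:=\im D[G_{0s}]$.
\item[4.] Run the shared probe. For each $s\in U\setminus\Sigma$, set
$\widehat h_s:=\im D[G_{0s}]/(1-3^{-\wt(s)})$.
\item[5.] Return these estimates, and zero for all other coefficients.
\end{enumerate}
\hrule\medskip

The short list $C$ contains both labels of every appreciable $A_{uv}$, and the
long list $U$ contains the label of every appreciable $h_s$. A dedicated probe
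isolates each coefficient exactly, and we can afford one for each of the
$O(M_0^2)$ labels in $\Sigma$. Outside $\Sigma$ there is almost no dissipation
to separate from $h_s$, so the shared probe suffices. A round succeeds with
probability at least $3/4$, and medians over independent rounds raise this to
$1-\delta$. The Supplementary Materials below contain the complete proof.

\textit{Conclusions.---}The guarantee of Ref.~\cite{zg} follows from a Pauli
twirl, a Lagrange interpolation, and the $2\times2$ minors of two positive
matrices. The protocol uses $K+1=O(\log(2\Gamma/\eps))$ distinct times. It also
runs on a clock lattice and tolerates a dense Hamiltonian
(Sec.~\ref{sec:ext}). We have not revisited the corollary of Ref.~\cite{zg} on
preparation and measurement errors, which rests on additional calibration
assumptions. Nor do we settle whether product operations can avoid the factor
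$M_0^2$, as Clifford operations do~\cite{cy}.

\clearpage
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}
{\large\bf Supplementary Materials}
\end{center}

\section{Learning a Lindbladian from its dynamics}

\subsection{Basic facts}

By Eq.~\eqref{eq:promise}, every coefficient has modulus at most
$\gamma=\min\{1,\Gamma\}$. If $M_0<1$ or $\eps>\gamma$, the zero estimate is
correct. We therefore assume $M_0\ge1$ and $\eps\le\gamma$.

We use two textbook results.
\begin{itemize}
\item \emph{Interpolation remainder}~\cite{davis}. If a polynomial $p$ of
degree at most $K$ agrees with a smooth real function $f$ at distinct points
$y_0,\dots,y_K$ of an interval, then on that interval
$|f(t)-p(t)|\le\sup|f^{(K+1)}|\prod_j|t-y_j|/(K+1)!$.
\item \emph{Hoeffding's inequality}~\cite{hoeffding}. The mean of $N$
independent variables in $[-1,1]$ deviates from its expectation by $\alpha$ or
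more with probability at most $2e^{-N\alpha^2/2}$.
\end{itemize}

The maps $\rho\mapsto E_a\rho E_b$ form a basis of the superoperators, so we
can write
\[
e^{t\Lop}(\rho)=\sum_{a,b\in\V}\chi_{ab}(t)\,E_a\rho E_b .
\]
Expanding Kraus operators in Pauli strings shows that the matrix $\chi(t)$ is
positive semidefinite and that its diagonal sums to one. Clearly
$\chi_{ab}(0)=0$ unless $a=b=0$. For nonzero $u,v,s$, Eq.~\eqref{eq:L} gives
\begin{equation}\label{eq:slopes}
\chi_{uv}'(0)=A_{uv},\qquad \im\chi_{0s}'(0)=h_s=-\im\chi_{s0}'(0).
\end{equation}
The anticommutator does not affect these imaginary parts, because
$\sum_{u,v}A_{uv}E_vE_u$ is Hermitian and so has real Pauli coefficients.

Consider a shot whose random settings do not depend on $t$, and a function $G$
of its settings and outcome with $|G|\le1$. We call $f(t):=\E G$ a
\emph{signal}. It is an average of terms $\Tr(O\,e^{t\Lop}(\rho))$ with $\rho$
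a state and $\|O\|_\infty\le1$. The triangle inequality in Eq.~\eqref{eq:L}
shows that $\Lop$ increases trace norms by a factor of at most $\Gamma$. Since
$e^{t\Lop}(\rho)$ is a state, every signal obeys
\begin{equation}\label{eq:smooth}
|f^{(k)}(t)|\le\Gamma^k\qquad(k\ge0,\ t\ge0).
\end{equation}

\subsection{Pauli probes}

Averaging over probes to isolate an entry of $\chi$ is an established
idea~\cite{bpp,ivashkov,zg}, and the shared bases come from
Ref.~\cite{zgham}. The statistic in Eq.~\eqref{eq:G} lets us treat the two
together.

\begin{lemma}[One statistic serves both probes]\label{lem:probe}
Under the dedicated probe for $a+b$, we have $\E G_{ab}=\chi_{ab}(t)$. In
particular, every $\chi_{ab}$ is a signal. Under the shared probe and for
$s\ne0$, the signal $f_s:=\E G_{0s}$ satisfies $f_s(0)=0$ and
\[
\big|\im f_s'(0)-(1-3^{-\wt(s)})h_s\big|\le\sum_{u+v=s}|A_{uv}|.
\]
\end{lemma}

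\begin{proof}
Fix $q$ and the bases. The input state, weighted by its $E_q$-eigenvalue,
averages to $2^{-n}E_q$. Hence, for any probe for $a+b$,
\begin{equation}\label{eq:master}
\E G_{ab}=\E_q\tr\big(E_bE_qE_a\,e^{t\Lop}(E_q)\big)
=\sum_{c+d=a+b}\chi_{cd}(t)\;\E_q\tr(E_bE_qE_aE_cE_qE_d).
\end{equation}
The terms with $c+d\ne a+b$ vanish because nonidentity Pauli strings are
traceless.

For uniform $q$ we have $\E_q[E_qE_aE_cE_q]=\delta_{ac}I$, since a nonidentity
string anticommutes with half of all strings. The coefficient of $\chi_{cd}$ is
then $\delta_{ac}\delta_{bd}$, which proves the first claim.

For the shared probe, take $(a,b)=(0,s)$. Every coefficient in
Eq.~\eqref{eq:master} has modulus at most one, and $\chi_{00}$ does not occur.
The coefficient of $\chi_{0s}$ is $1$. The coefficient of $\chi_{s0}$ is
$\E_q\tr(E_sE_qE_sE_q)=(\frac23-\frac13)^{\wt(s)}$. Indeed, on a qubit $i$
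where $E_s$ acts, its letter anticommutes with that of $E_q$ exactly when it is
neither $P_i$ nor $Q_i$. These events are independent and have probability
$1/3$. Now differentiate at $t=0$ and use Eq.~\eqref{eq:slopes}.
\end{proof}

\subsection{Estimating slopes from square times}

Polynomial interpolation is a standard way to extract a
generator~\cite{franca,ivashkov,zg,cy}. The weights in Eq.~\eqref{eq:w} come
from the classical central difference for a second derivative~\cite{fornberg},
applied to the even function $y\mapsto f(\tau y^2)$.

\begin{lemma}[Values at square times determine the initial slope]
\label{lem:slope}
Let $f$ be a signal with $f(0)=0$. If $|g_j-f(t_j)|\le\eta$ for $1\le j\le K$,
then $|\sum_jw_jg_j-f'(0)|\le\eps/3$.
\end{lemma}

\begin{proof}
All indices run from $1$ to $K$. The polynomial
\[
p(t):=\sum_jf(t_j)\,\frac t{t_j}\prod_{k\ne j}\frac{t_k-t}{t_k-t_j}
\]
agrees with $f$ at $0,t_1,\dots,t_K$. Factoring $k^2-j^2=(k-j)(k+j)$ gives
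\[
\prod_{k\ne j}(k^2-j^2)=(-1)^{j-1}\frac{(K-j)!\,(K+j)!}{2j^2},
\qquad\text{while}\qquad \prod_{k\ne j}k^2=\frac{(K!)^2}{j^2}.
\]
Thus $p'(0)=\sum_jw_jf(t_j)$. Apply the interpolation remainder to
$\operatorname{Re}(e^{i\phi}f)$ for every phase $\phi$, divide by $t$, and let
$t\downarrow0$. This yields
\[
|f'(0)-p'(0)|\le\frac{\Gamma^{K+1}\tau^K(K!)^2}{(K+1)!}
\le\Gamma(\Gamma\tau K)^K\le\Gamma2^{-K}\le\frac\eps6.
\]
The ratio of factorials in Eq.~\eqref{eq:w} is
$\binom{2K}{K+j}/\binom{2K}{K}\le1$, so
$\sum_j|w_j|\le(2/\tau)\sum_jj^{-2}\le4/\tau$. Replacing each $f(t_j)$ by $g_j$
therefore adds an error of at most $4\eta/\tau=\eps/6$.
\end{proof}

\section{Structure learning}

\begin{lemma}[A list catches likely labels and is small at short times]
\label{lem:list}
A given label $a$ is missing from $\List(t,N)$ with probability at most
$2e^{-N\chi_{aa}(t)}$. The list has more than $(|S_D|+1)^2$ elements with
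probability at most $N\Gamma^2t^2$.
\end{lemma}

\begin{proof}
In the $Z^n$ basis, $E_a|r\rangle=\theta_a(-1)^{z(a)\cdot r}|r+x(a)\rangle$
with $|\theta_a|=1$. The flip pattern $y$ thus has probability
\[
\sum_{a,b:\,x(a)=x(b)=y}\chi_{ab}(t)\,\theta_a\overline{\theta_b}\;
\E_r(-1)^{(z(a)+z(b))\cdot r}=\sum_{a:\,x(a)=y}\chi_{aa}(t).
\]
The same holds in the $X^n$ basis with $x$ and $z$ exchanged. Each of $x(a)$
and $z(a)$ is therefore missed with probability at most $(1-\chi_{aa}(t))^N$,
which gives the first claim.

The probability that a $Z^n$ shot shows a pattern outside $x(S_D)\cup\{0\}$ is
a signal. It is a sum of entries $\chi_{aa}$ with $a\notin S_D\cup\{0\}$, so
its value and slope vanish at $t=0$. By Eq.~\eqref{eq:smooth} it is at most
$\Gamma^2t^2/2$. The same bound holds for $X^n$ shots and $z(S_D)\cup\{0\}$. If
none of the $2N$ shots shows such a pattern, then
$|\Pi_x|,|\Pi_z|\le|S_D|+1$.
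\end{proof}

We apply the lemma at both time scales. Part (b) below follows the heavy-row
bound of Ref.~\cite{zg}, and part (c) is the argument of Chen and
Yu~\cite{cy}.

\begin{proposition}[The two lists cover every large coefficient]
\label{prop:structure}
With probability at least $9/10$, all of the following hold:
\begin{enumerate}
\item[(a)] $|C|\le4M_0$;
\item[(b)] $|A_{uv}|\le\eps/(3\sqrt{M_0})$ unless both $u$ and $v$ lie in $C$;
\item[(c)] $|h_s|\le\eps$ unless $s\in U$.
\end{enumerate}
\end{proposition}

\begin{proof}
Since $\xi\le\eps\le\Gamma$, we have $\xi t_0\le1$ and hence
$N_0\le3\ell/(\xi t_0)$. Also $(|S_D|+1)^2\le4M_0$. By Lemma~\ref{lem:list},
(a) fails with probability at most
$N_0\Gamma^2t_0^2\le3\ell\Gamma^2t_0/\xi\le1/20$.

Suppose $A_{uu}\ge\xi$. Taylor's theorem with Eqs.~\eqref{eq:slopes}
and~\eqref{eq:smooth} gives
$\chi_{uu}(t_0)\ge\xi t_0-\Gamma^2t_0^2/2\ge\xi t_0/2$. So $u\notin C$ with
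probability at most $2e^{-\ell}$.

Suppose $|h_s|>\eps$. Then $|\chi_{0s}(t_j)|>\eta$ for some $1\le j\le K$.
Otherwise, Lemma~\ref{lem:slope} with all $g_j=0$ would give
$|h_s|\le|\chi_{0s}'(0)|\le\eps/3$. At that time, positivity gives
$\chi_{ss}\ge\chi_{00}\chi_{ss}\ge|\chi_{0s}|^2>\eta^2$. So $s\notin U$ with
probability at most $2e^{-\ell}$.

There are at most $|S_D|+|S_H|\le M_0$ such labels $u$ and $s$. All are found,
except with probability $2M_0e^{-\ell}=1/20$. In that case (c) holds. So does
(b): if $u$ or $v$ lies outside $C$, then
$|A_{uv}|^2\le A_{uu}A_{vv}\le\xi\gamma=\eps^2/(9M_0)$.
\end{proof}

\section{Coefficient learning}

\begin{proposition}[Good lists lead to accurate coefficients]\label{prop:coef}
Fix lists $C$ and $U$ from Stage 1 that satisfy (a)--(c). With probability at
least $19/20$, Stage 2 gives $|\widehat A_{uv}-A_{uv}|\le\eps/3$ and
$|\widehat h_s-h_s|\le\eps$ for all nonzero $u,v,s$.
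\end{proposition}

\begin{proof}
Stage 2 evaluates at most $|C|^2+|\Sigma|+|U|\le B$ statistics, each at $K$
times. Apply Hoeffding's inequality to real and imaginary parts with
$\alpha=\eta/\sqrt2$. Every sample mean is then within $\eta$ of its
expectation, except with probability $4KBe^{-N_2\eta^2/4}\le1/20$. All the
signals involved vanish at $t=0$, by Lemma~\ref{lem:probe}. Hence
Lemma~\ref{lem:slope} puts every $D[G]$ within $\eps/3$ of the initial slope of
$\E G$.

By Lemma~\ref{lem:probe} and Eq.~\eqref{eq:slopes}, the estimates of step 3
have error at most $\eps/3$.

In step 4 we have $s\notin\Sigma$, so (b) applies to every pair with $u+v=s$.
A nonzero $A_{uv}$ requires $u\in S_D$, and $u$ determines $v$. At most
$|S_D|\le\sqrt{M_0}$ pairs therefore contribute, and
$\sum_{u+v=s}|A_{uv}|\le\eps/3$. Lemma~\ref{lem:probe} now gives
\[
|\widehat h_s-h_s|\le\frac{\eps/3+\eps/3}{1-3^{-\wt(s)}}\le\eps.
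\]

The zeros returned in step 5 are accurate by (b) and (c).
\end{proof}

\section{The complete protocol and its guarantee}

\subsection{The main theorem}

\begin{theorem}[Sparse Lindbladians are learnable from product Pauli shots]
\label{thm:formal}
Let $\Lop$ satisfy Eqs.~\eqref{eq:L} and~\eqref{eq:promise}, and let
$0<\eps\le1$ and $0<\delta<1$. There is a protocol that, given $M_0$, $\Gamma$,
$\eps$ and $\delta$, returns estimates with
\[
\max_{s\ne0}|\widehat h_s-h_s|\le\eps,\qquad
\max_{u,v\ne0}|\widehat A_{uv}-A_{uv}|\le\eps
\]
with probability at least $1-\delta$. On every execution it uses
$\widetilde O(\Gamma^2M_0^2/\eps^4)$ shots and total evolution time
$\widetilde O(\Gamma M_0^2/\eps^2)$.
\end{theorem}

\begin{proof}
Repeat Algorithm 1 independently $m$ times, where $m$ is the least odd integer
with $m\ge8\ln(2/\delta)$. Return the entrywise medians, taking real and
imaginary parts separately. By Propositions~\ref{prop:structure}
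and~\ref{prop:coef}, a round meets all the error bounds of
Proposition~\ref{prop:coef} with probability at least $3/4$. By Hoeffding's
inequality, a majority of the rounds do so, except with probability
$2e^{-m/8}\le\delta$. The medians then have error at most $\eps$ for every
$h_s$ and at most $\sqrt2\,\eps/3$ for every $A_{uv}$.

In one round, the list $C$ takes
$2N_0=O(\ell^2\Gamma^2/\xi^2)=\widetilde O(\Gamma^2M_0^2/\eps^4)$ shots, since
$\gamma\le1$. Their total duration is
$2N_0t_0\le6\ell/\xi=\widetilde O(\Gamma M_0/\eps^2)$, since $\gamma\le\Gamma$.
Step 2 ensures $|\Sigma|\le16M_0^2$, so the number of other shots is at most
\[
2KN_1+(16M_0^2+1)KN_2=\widetilde O(\Gamma^2M_0^2/\eps^2).
\]
Each of them lasts at most $t_K\le K/(2\Gamma)$. Adding these costs and
multiplying by $m$ proves the theorem.
\end{proof}

Each value of $G_{ab}$ is computed qubit by qubit, so the classical running
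time is polynomial in $n$, $M_0$, $\Gamma/\eps$ and $\log(1/\delta)$.

\subsection{Clock lattices and dense Hamiltonians}\label{sec:ext}

Suppose that all times must be multiples of a tick $\Delta\le t_0$. We have
$t_0\le\tau$, because $\xi\le\eps$ and $K\le6\Gamma/\eps$. Round $t_0$ and
$\tau$ down to multiples of $\Delta$, and compute $w_j$, $\eta$, $B$ and the
shot counts from the rounded values. Every $t_j=j^2\tau$ then lies exactly on
the lattice. The correctness proof used only upper bounds on $t_0$ and $\tau$,
so it is unchanged. Neither time shrinks by more than a factor of two, so the
costs change by a constant factor.

Finally, the sparsity of $H$ entered only through the union bound in
Proposition~\ref{prop:structure}. Since $\sum_sh_s^2=\tr H^2\le\Gamma^2$, at
most $\Gamma^2/\eps^2$ labels have $|h_s|>\eps$. For $M_0\ge1$, the choice
$\ell:=\ln[40(M_0+\Gamma^2/\eps^2)]$ therefore proves
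Theorem~\ref{thm:formal} with the sparsity promise weakened to
$|S_D|^2\le M_0$.

\end{document}
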